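# AN ELEMENTARY PROOF OF THE DISTRIBUTION-FREE EXPONENTIAL BOUND FOR PARTITIONING ESTIMATES WITH BOUNDED RESPONSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $m_n$ be the partitioning estimate of a regression function $m$, computed from $n$ independent copies of $(X,Y)$, where $|Y|\le K$ and $X$ has an arbitrary distribution $\mu$ on $\mathbb R^d$. Suppose that the partitions are nonrandom, and that each ball meets $o(n)$ cells, whose diameters tend uniformly to zero. We give a short proof that, for every $\varepsilon>0$ and all large $n$,

$$\mathbb P\Big(\int|m_n(x)-m(x)|\,\mu(dx)\ge\varepsilon\Big)<\exp\big(-\tfrac14(\varepsilon/K)^2n\big).$$

This is the theorem of Devroye and Györfi, with $1/4$ in place of $1/400$. The proof rests on Markov's inequality and the inequality between the arithmetic and geometric means. It gives the same bound for the $L_2$ norm of the error, and for that norm the constant $1/4$ is best possible.

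## INTRODUCTION

Consider independent random pairs $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ with a common distribution on $\mathbb R^d\times[-K,K]$, where $0<K<\infty$. Write $m(x)=\mathbb E(Y\mid X=x)$, let $\mu$ be the distribution of $X$, and put

$$\|f\|=\Big(\int f(x)^2\,\mu(dx)\Big)^{1/2}.$$

For each $n$, let $\mathcal P_n$ be a nonrandom partition of $\mathbb R^d$ into finitely or countably many Borel sets, called cells. Denote by $A_n(x)$ the cell containing $x$. The *partitioning estimate* is

$$m_n(x)=\begin{cases}\dfrac{\sum_{i=1}^nY_i\,I_{[X_i\in A_n(x)]}}{\sum_{i=1}^nI_{[X_i\in A_n(x)]}},&\text{if some }X_i\text{ lies in }A_n(x),\\[3mm] \frac1n\sum_{i=1}^nY_i,&\text{otherwise.}\end{cases}\tag{1}$$

Devroye and Györfi (1985) proved an exponential bound for its $L_1$ error under conditions (2) and (3) below. They control the numerator and the denominator of (1) separately, using a multinomial inequality of Devroye (1983) and a quantization of $Y$.

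The simplest later proof that I know is in Györfi, Kohler, Krzyżak and Walk (2002, Section 23.1); for classification see Devroye, Györfi and Lugosi (1996, Chapter 9). It introduces an auxiliary estimate with denominator $n\mu(A_n(x))$, bounds its expected error by a variance calculation, and applies the martingale inequality of McDiarmid (1989). The result is then used a second time, with $Y\equiv1$, to return to the random denominator.

The proof in this note leaves the ratio (1) intact. On a large ball, and after rounding, the estimate has only $e^{o(n)}$ possible values. Each value far from $m$ is exponentially unlikely, by Markov's inequality for one explicit product. There is no auxiliary estimate, no variance calculation and no comparison of empirical with true cell probabilities, and no concentration inequality is quoted. The approximation step, which the earlier proofs also need, is retained and proved in full.

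Several of the ideas are old. Discretization followed by a union bound is standard for least squares estimates, where it also gives exponential $L_2$ bounds (Györfi et al. (2002, Chapter 11); for partitions see also Nobel (1996) and Binev et al. (2005)). Applying Markov's inequality to a product is the method of Chernoff (1952), and bounding a convex factor by its chord is taken from Hoeffding (1963). For a partition with one cell, Lemma 1 also follows from Hoeffding's Theorem 1 and the inequality of Bretagnolle and Huber (1979). Lemma 2 is the $L_2$ form of Lemma 2 of Devroye and Györfi, and uses the same approximation by continuous functions.

## MAIN RESULT

For a ball $S$, let $k_n(S)$ be the number of cells of $\mathcal P_n$ that meet $S$.

**Theorem.** *Let $|Y|\le K$, and assume that every ball $S$ centered at the origin satisfies*

$$\lim_{n\to\infty}k_n(S)/n=0\tag{2}$$

*and*

$$\lim_{n\to\infty}\ \max_{A\in\mathcal P_n:\,A\cap S\ne\emptyset}\operatorname{diam}A=0.\tag{3}$$

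*Then, for every $\varepsilon>0$, there is an $n_0$ such that for $n\ge n_0$*

$$\mathbb P\Big(\int|m_n(x)-m(x)|\,\mu(dx)\ge\varepsilon\Big)\le\mathbb P(\|m_n-m\|\ge\varepsilon)<\exp\big(-\tfrac14(\varepsilon/K)^2n\big).\tag{4}$$

**Remark 1.** The hypotheses are exactly those of Devroye and Györfi. As in their theorem, $n_0$ may depend on $\varepsilon$, $K$, the partitions and the distribution of $(X,Y)$. For grids of cubes of side $h_n$, conditions (2) and (3) hold when $h_n\to0$ and $nh_n^d\to\infty$.

**Remark 2.** For the $L_2$ norm, no universal constant larger than $1/4$ is possible. Let $0<\varepsilon<2K$ and $p=\varepsilon^2/(4K^2)$. Choose $x_0\ne x_1$, and let $(X,Y)$ equal $(x_1,K)$ with probability $p$ and $(x_0,-K)$ otherwise. With probability $(1-p)^n$ all the $Y_i$ equal $-K$, and then $m_n\equiv-K$ and $\|m_n-m\|=2K\sqrt p=\varepsilon$. If $c>1/4$ and $\varepsilon$ is small, then for every $n$

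$$(1-p)^n>e^{-4cpn}=\exp(-c(\varepsilon/K)^2n).$$

No optimality is claimed for the $L_1$ error.

## PROOFS

Dividing $Y$ and $\varepsilon$ by $K$, we may take $K=1$. A *step function* is a function that is constant on each cell of $\mathcal P_n$. Define the step function

$$\bar m_n(x)=\mathbb E(Y\mid X\in A_n(x)),$$

with value $0$ on cells of $\mu$-measure zero. Both $m_n$ and $\bar m_n$ take values in $[-1,1]$.

**Lemma 1.** *Let $t$ be a nonrandom step function with values in $(-1,1)$, and put $f=\bar m_n+2t$. Let $B_t$ be the event that, for every $x$, $f(x)$ lies between $\bar m_n(x)$ and $m_n(x)$, endpoints included. Then*

$$\mathbb P(B_t)\le(1-\|t\|^2)^n.$$

**Proof.** We may assume $|f|\le1$, since otherwise $B_t$ is empty. For $|y|\le1$ put

$$W(x,y)=\frac{1-t(x)f(x)}{1-t(x)y}>0.$$

Within a single cell we treat step functions as numbers.

Suppose that $B_t$ occurs, so that $tf\le tm_n$. In a cell $A$ containing sample points, the positive numbers $1-tY_i$ with $X_i\in A$ have arithmetic mean $1-tm_n\le1-tf$. Their geometric mean is therefore at most $1-tf$. Multiplying over these cells gives

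$$\prod_{i=1}^nW(X_i,Y_i)\ge1\qquad\text{on }B_t.\tag{5}$$

Next, $1/(1-ty)\le(1+ty)/(1-t^2)$ for $|y|\le1$. Hence, for every cell $A$ with $\mu(A)>0$,

$$\mathbb E\big(W(X,Y)\mid X\in A\big)\le\frac{(1-tf)(1+t\bar m_n)}{1-t^2}\le1-t^2.$$

The last step holds because the two factors in the numerator have arithmetic mean $1-t(f-\bar m_n)/2=1-t^2$. Averaging over the cells gives $\mathbb EW(X,Y)\le1-\|t\|^2$. By independence, the product in (5) has expectation at most $(1-\|t\|^2)^n$, and Markov's inequality finishes the proof. ∎

**Lemma 2.** *Condition (3) implies $\|\bar m_n-m\|\to0$.*

**Proof.** Given $\delta>0$, choose a bounded continuous $g$ with $\|g-m\|<\delta$; such functions are dense in $L_2(\mu)$. Let $g_n$ be a step function that agrees with $g$ at one point of each cell. By (3), $g_n\to g$ pointwise, and $|g_n|\le\sup|g|$. On each cell of positive measure, $\bar m_n$ is the mean of $m$, hence its best constant approximation in $L_2(\mu)$. By dominated convergence,

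$$\|\bar m_n-m\|\le\|g_n-m\|\to\|g-m\|<\delta.\qquad∎$$

**Proof of the Theorem.** The first inequality in (4) holds because the $L_1(\mu)$ norm is at most the $L_2(\mu)$ norm. For the second we may assume $\varepsilon\le2$, as $\|m_n-m\|\le2$. Since $1-\varepsilon^2/4<e^{-\varepsilon^2/4}$, we can fix an integer $N>5/\varepsilon$ with

$$\rho:=1-\tfrac14(\varepsilon-5/N)^2<e^{-\varepsilon^2/4}.\tag{6}$$

Fix also a ball $S$ centered at the origin with $\mu(S^c)\le1/N^2$.

On each cell meeting $S$, round $(m_n-\bar m_n)/2\in[-1,1]$ toward zero to the grid $\{j/N: j\in\mathbb Z,\ |j|<N\}$. This changes it by at most $1/N$. Call the result $T_n$, and put $T_n=0$ on the other cells. The random step function $T_n$ has at most $(2N)^{k_n(S)}$ possible values $t$. Because the rounding is toward zero, $T_n=t$ implies $B_t$.

By construction, $|m_n-\bar m_n-2T_n|\le2/N+2I_{S^c}$. By Lemma 2, $\|\bar m_n-m\|\le1/N$ for all large $n$, and for these $n$

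$$\|m_n-m\|\le2\|T_n\|+\frac2N+2\sqrt{\mu(S^c)}+\|\bar m_n-m\|\le2\|T_n\|+\frac5N.$$

Thus $\|m_n-m\|\ge\varepsilon$ forces $T_n$ to take a value $t$ with $\|t\|\ge(\varepsilon-5/N)/2$. By Lemma 1, each such value has probability at most $\rho^n$. Therefore

$$\mathbb P(\|m_n-m\|\ge\varepsilon)\le\big((2N)^{k_n(S)/n}\rho\big)^n.$$

By (2), $(2N)^{k_n(S)/n}\to1$. In view of (6), the right side is smaller than $e^{-n\varepsilon^2/4}$ for all large $n$. ∎
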